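# Minimax rates for boundary estimation from the upper tail under normal measurement error with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the boundary of a positive variable observed with log-normal noise of unknown variance. The efficiency density has $m$ bounded derivatives and is bounded away from zero near the boundary. The boundary and the variance lie in fixed compact intervals, and for lower bounds the class must contain a neighbourhood of the uniform density. Kneip, Simar and Van Keilegom obtained the rate $(\log n)^{-(m+1)/2}$ by an argument that looks only at the far upper tail. We determine how much that tail can deliver.

For every $k\le n$ we find the minimax rates for the boundary, the noise level and the jump of the density when only $n$ and the $k$ largest observations are available. As functions of $k$ they form a staircase. The rates of Kneip, Simar and Van Keilegom are optimal from $k=(\log n)^{3m+2}$ up to any fixed power of $\log n$, and their cubes are optimal once $k$ is a power of $n$. We also find the full-sample rates when the tail of the model is only approximately correct. In particular, if outputs carry an arbitrary bounded recording error, the optimal rates are exactly the squares of theirs.

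**Key words:** deconvolution, stochastic frontier, order statistics, minimax lower bound, analytic continuation

## 1 Introduction

Productivity analysis compares the output of a firm with the largest output that the technology allows. When outputs are noisy, this limit has to be recovered by deconvolution. Kneip, Simar and Van Keilegom (2012), henceforth KSV, isolate the difficulty in a model without covariates, with i.i.d. observations

$$Y_i=\tau\exp(-U_i)\exp(V_i),\qquad i=1,\dots,n. \tag{1.1}$$

The efficiency $\exp(-U_i)$ has an unknown density $h$ on $[0,1]$ with $h(1)>0$. The noise $V_i\sim N(0,\sigma^2)$ is independent of $U_i$, and both $\tau$ and $\sigma$ are unknown.

Put $L=\log n$. Theorem 3.5 of KSV concerns densities with $m$ bounded derivatives, and estimators in that class whose fitted density of $Y$ converges at a polynomial rate. It bounds their errors by

$$L^{-(m+1)/2}\ \text{ for }\tau,\qquad L^{-(m+2)/2}\ \text{ for }\sigma,\qquad L^{-m/2}\ \text{ for }h(1). \tag{1.2}$$

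KSV prove the same bounds for a histogram estimator, with $m=0$ without a penalty and $m=2$ with one. They give no lower bound.

Although these estimators use the whole sample, the proof compares the fitted and true distributions only at log-outputs of order $\sqrt L$, and only to relative accuracy $L^{-m/2}$. This raises the question of what the upper tail alone can reveal. The question also matters in applications: rankings report only the best performances, and a model may describe leading firms well while failing for the rest.

We answer it in two settings, with matching upper and lower bounds under assumptions (A1)–(A3) below.

In the first, the statistician knows $n$ and the $k$ largest observations. As $k$ grows, the minimax rate alternates between stretches where it falls like $k^{-1/2}$ and plateaus where further observations do not improve it. The last plateau is (1.2). Beyond it the rate improves again, and it reaches the cube of (1.2) when $k$ is a power of $n$. Thus (1.2) is not optimal for the full sample under (1.1), but no fixed power of $\log n$ extremes is enough to improve it.

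In the second, the whole sample is available, but the tail of (1.1) is trusted only to a given relative accuracy. At the accuracy used in the proof of KSV, their rates are optimal. Higher accuracy multiplies all their exponents by a factor between 1 and 3. A bounded recording error on the output scale gives the factor 2.

For known noise, boundary estimation was studied by Goldenshluger and Tsybakov (2004), Delaigle and Gijbels (2006), Meister (2006) and Aarts et al. (2007). The first of these papers obtains the rate $L^{-1/2}$ from the sample maximum. Brunel et al. (2021) extend that result, and point out that its accompanying lower bound concerns a modified model. Florens et al. (2020) allow unknown symmetric noise. Endpoint estimation from a growing number of extremes was studied, without noise, by Hall (1982). The work closest to our first setting is Leng et al. (2019), who construct extreme value estimators of the endpoint and the unknown error variance. We are not aware of an earlier determination of the minimax rates as functions of $k$. Our second setting follows the formulation of tail models in Hall and Welsh (1984).

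The upper bounds start from the factorization and tail expansion of KSV. We continue these into the complex plane and use the classical two-constants argument (Ransford, 1995). The lower bounds use Le Cam's two-point method (Tsybakov, 2009). Offsetting a change of variance by altering the transform of the signal is an idea found in Butucea and Matias (2005). Here the altered signal must also keep a one-sided support, which we arrange with a Blaschke product.

Section 2 defines the estimators, Section 3 states the results, and Section 4 illustrates them. All proofs are in Section 5.

## 2 Estimation procedure

Write $\theta=(h,\tau,\sigma)$ and $\mu=\log\tau$. Let $F(u)=\int_{e^{-u}}^1h(t)\,dt$ be the distribution function of $U$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Under (1.1),

$$G_\theta(y):=P(\log Y>y)=\int_0^\infty F(u)\,\phi_\sigma(y-\mu+u)\,du, \tag{2.1}$$

and $g_\theta=-G_\theta'$ is the density of $\log Y$. The parameter set $\Theta$ is specified in Section 3. Both estimators below can be made measurable by searching over a countable dense subset of $\Theta$.

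### 2.1 Estimation from the largest observations

Let $\xi_1\ge\xi_2\ge\cdots$ be the ordered values of $\log Y_i$, and put $\bar k=\min(k,\lfloor\sqrt n\rfloor)$. We take any $\hat\theta\in\Theta$ that minimizes, to within 1, the criterion

$$\mathcal C(\theta)=\max_{1\le i\le\bar k}\ \frac{i}{\sqrt{\bar k}}\,\Big|\log\frac{nG_\theta(\xi_i)}{i}\Big| . \tag{2.2}$$

### 2.2 Estimation under an approximate model

Let $\hat G_n(y)=n^{-1}\#\{i:Y_i>e^y\}$ and $y_n=\sigma_{min}\sqrt L/4$. We take any $\hat\theta\in\Theta$ that minimizes, to within $1/n$,

$$\sup_{y_n\le y\le2y_n}\big|\log\hat G_n(y)-\log G_\theta(y)\big| . \tag{2.3}$$

The choice is arbitrary if $\hat G_n(2y_n)=0$.

## 3 Asymptotic results

Fix an integer $m\ge0$. The set $\Theta$ is defined by (A1) and (A2), in which all bounds are positive and finite and $0<\delta<1$. For unknown $\sigma$ it is the class in Theorem 3.5 of KSV.

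**(A1)** $h$ is an $m$ times continuously differentiable density on $[0,1]$, with $h\le h_{max}$, and $h\ge h_{min}$ on $[1-\delta,1]$. If $m\ge1$, then $|h^{(m)}|\le h_{m,max}$.

**(A2)** $\tau$ lies in a nondegenerate interval $[\tau_{min},\tau_{max}]$. Either $\sigma$ lies in a nondegenerate interval $[\sigma_{min},\sigma_{max}]$ and we put $d=2$, or $\sigma=\sigma_{min}$ is known and we put $d=1$.

**(A3)** $h_{min}<1<h_{max}$.

Assumption (A3) is used only for the lower bounds. Statements about estimating $\sigma$ refer to $d=2$.

We call $r_n$ the *minimax rate* for a quantity $\chi$ if some estimator satisfies

$$\lim_{M\to\infty}\limsup_n\ \sup P(|\hat\chi-\chi|>Mr_n)=0,$$

and if, for some $c>0$,

$$\liminf_n\ \inf_{\hat\chi}\ \sup P(|\hat\chi-\chi|\ge cr_n)\ge1/4 .$$

The suprema run over the model under consideration.

For $1\le k\le n$ put

$$\ell=\max(1,\log k),\qquad J_{n,k}=\Big\lceil\frac{\ell}{\log(eL/\ell)}\Big\rceil,\qquad S_{n,k}=J_{n,k}\sqrt L .$$

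With $j_*=m+d-1$ and $k_*=L^{3m+2d-2}$, define

$$\varepsilon_{n,k}=\begin{cases}\displaystyle\min_{0\le j\le j_*}\max\big\{L^j/\sqrt k,\ L^{(d-1-j)/2}\big\},&k<k_*,\\[2mm] S_{n,k}^{-m},&k\ge k_*,\end{cases}$$

where $j$ runs over integers.

**Theorem 3.1** *Assume (1.1) and (A1)–(A3), and let $1\le k=k_n\le n$ be any sequence. Among estimators that depend only on $n$ and the $k$ largest observations, the minimax rates are*

$$\varepsilon_{n,k}/S_{n,k}\ \text{ for }\tau,\qquad\varepsilon_{n,k}/S_{n,k}^2\ \text{ for }\sigma,\qquad\min(1,\varepsilon_{n,k})\ \text{ for }h(1).$$

*The estimator of Section 2.1 attains all three.*

The sequence $J_{n,k}$ is bounded exactly when $\log k=O(\log L)$. Substitution in the formulas therefore gives the following.

**Corollary 3.1** *In Theorem 3.1 let $\sigma$ be unknown.*

*a) $\tau$ can be estimated uniformly consistently if and only if $k/L\to\infty$.*

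*b) The rates (1.2) are the minimax rates if and only if $\liminf k/L^{3m+2}>0$ and $\log k=O(\log L)$.*

*c) If $k\ge n^c$ for some $c>0$, the minimax rates are the cubes of (1.2).*

*d) If $kL^2\le n$, the rates for $\tau$ and $h(1)$ from $\lceil kL^2\rceil$ observations equal those from $k$ observations with $\sigma$ known.*

By d), not knowing the variance costs a factor $(\log n)^2$ in the number of extremes.

We now weaken the model. Fix $b>0$ and a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ with $\psi(2y)\le4\psi(y)$.

**(B)** The $Y_i$ are i.i.d., and $\tilde G(y)=P(Y>e^y)$ satisfies

$$|\log\tilde G(y)-\log G_\theta(y)|\le b\,y^{-m}e^{-\psi(y)}\qquad\text{for all }y\ge1 .$$

The model consists of all pairs $(\theta,\tilde G)$ with $\theta\in\Theta$ that satisfy (B).

**Theorem 3.2** *Assume (A1)–(A3) and (B), and put $S_n=\sqrt L\,\psi(\sqrt L)$. Among all estimators based on the full sample, the minimax rates are*

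$$S_n^{-m-1}\ \text{ for }\tau,\qquad S_n^{-m-2}\ \text{ for }\sigma,\qquad S_n^{-m}\ \text{ for }h(1).$$

*The estimator of Section 2.2, which uses neither $b$ nor $\psi$, attains them.*

The choice $\psi\equiv1$ gives (1.2). The choice $\psi(y)=y^a$, with $0\le a\le2$, raises (1.2) to the power $1+a$.

The last result treats a concrete departure from (1.1), such as rounding by an unknown rule.

**Theorem 3.3** *Assume (1.1) and (A1)–(A3), and fix $b>0$. Suppose that only $\tilde Y_1,\dots,\tilde Y_n$ are observed, where the pairs $(Y_i,\tilde Y_i)$ are i.i.d., $|\tilde Y_i-Y_i|\le b$, and the conditional law of $\tilde Y_i$ given $Y_i$ is otherwise arbitrary and unknown. Then the minimax rates are*

$$L^{-m-1}\ \text{ for }\tau,\qquad L^{-m-2}\ \text{ for }\sigma,\qquad L^{-m}\ \text{ for }h(1).$$

*The estimator of Section 2.2, applied to the $\tilde Y_i$, attains them.*

## 4 Illustration

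Table 1 evaluates Theorem 3.1 for $m=2$ and unknown $\sigma$, the main case of KSV. The third row gives the bounds that they prove for their unpenalized estimator, and the seventh those for their penalized estimator. The entries are asymptotic orders and are not meant as finite-sample approximations.

*Table 1: Minimax rates from the $k$ largest observations, with $L=\log n$.*

| Range of $k$ | $\tau$ | $\sigma$ | $h(1)$ |
|---|---|---|---|
| $1\le k\le L$ | $1$ | $L^{-1/2}$ | $1$ |
| $L\le k\le L^2$ | $L^{1/2}/\sqrt k$ | $1/\sqrt k$ | $1$ |
| $L^2\le k\le L^4$ | $L^{-1/2}$ | $L^{-1}$ | $1$ |
| $L^4\le k\le L^5$ | $L^{3/2}/\sqrt k$ | $L/\sqrt k$ | $L^2/\sqrt k$ |
| $L^5\le k\le L^7$ | $L^{-1}$ | $L^{-3/2}$ | $L^{-1/2}$ |
| $L^7\le k\le L^8$ | $L^{5/2}/\sqrt k$ | $L^2/\sqrt k$ | $L^3/\sqrt k$ |
| $L^8\le k\le L^{O(1)}$ | $L^{-3/2}$ | $L^{-2}$ | $L^{-1}$ |
| $\log k\asymp\sqrt L$ | $(\log L/L)^3$ | $(\log L/L)^4$ | $(\log L/L)^2$ |
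| $n^c\le k\le n$ | $L^{-9/2}$ | $L^{-6}$ | $L^{-3}$ |

The plateaus have a simple source. Near the $k$-th largest observation, the log-survival function is approximately a combination of the powers $y^2,y,1,y^{-1},\dots$. Separating one more power takes one more derivative of this function, which multiplies the stochastic error by $L$ and divides the bias by only $\sqrt L$. The extra term becomes useful only after $k$ has grown by a factor $L^2$.

## 5 Appendix

Throughout, $T=\sqrt L$ and $n$ is large. The letters $c,C$ denote positive constants that depend only on $\Theta$, $b$ and $\psi$, unless stated otherwise. They never depend on $n$ or $k$. Subscripts 0 and 1 refer to two parameters $\theta_0,\theta_1\in\Theta$.

### 5.1 The tail expansion

For $v\ge0$ and $\operatorname{Re}z>0$ put

$$q(v)=\sigma^2F(\sigma^2v)\,\phi_\sigma(\sigma^2v-\mu),\qquad A(z)=z^2\int_0^\infty q(v)e^{-zv}dv .$$

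Substituting $u=\sigma^2v$ in (2.1) gives

$$G(y)=y^{-2}\exp\Big(-\frac{y^2}{2\sigma^2}+\frac{\mu y}{\sigma^2}\Big)A(y),\qquad y>0. \tag{5.1}$$

The bounds on $h$ and $h^{(m)}$ also bound the intermediate derivatives. Hence $q$ has $m+1$ uniformly bounded derivatives. Moreover $0\le q(v)\le Cv$, and $q(v)\ge cv$ on $[0,1]$. It follows that $c\le A(y)\le C$ for $y\ge1$. Integration by parts gives

$$\Big|A(z)-\sum_{0\le i<m}a_iz^{-i}\Big|\le C\,\frac{|z|^{1-m}}{\operatorname{Re}z},\qquad a_i=q^{(i+1)}(0). \tag{5.2}$$

Here $a_i$ is a linear combination of $h(1),\dots,h^{(i)}(1)$ with coefficients smooth in $(\mu,\sigma)$. The coefficient of $h^{(i)}(1)$ is $(-1)^i\sigma^{2i+4}\phi_\sigma(\mu)\neq0$. In particular $a_0\ge c$.

For $y\ge1$ we have $|A(z)|\le C$ on $|z-y|\le y/2$. By Cauchy's estimate, $|A(z)/A(y)-1|\le1/2$ on a smaller disc $|z-y|\le cy$. There $\log A$ is analytic, and (5.2) gives

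$$\log A(z)=\sum_{0\le i<m}e_iz^{-i}+O(y^{-m}),$$

where the $e_i$ are the coefficients of the formal logarithm of $\sum a_iz^{-i}$. Applying Cauchy's estimate again, we obtain two facts for $y\ge1$. The first is

$$-\log G(y)=\frac{y^2}{2\sigma^2}+O(y),\qquad\frac{g(y)}{G(y)}=\frac y{\sigma^2}+O(1). \tag{5.3}$$

The second is that $D=\log(G_1/G_0)$ satisfies

$$D(y)=\sum_{i=1-m}^dp_iy^i+\rho(y),\qquad|p_i|\le C,\qquad|\rho^{(l)}(y)|\le C_l\,y^{-m-l}\quad(l\ge0). \tag{5.4}$$

The coefficients are

$$p_2=\frac1{2\sigma_0^2}-\frac1{2\sigma_1^2},\qquad p_1=\frac{\mu_1}{\sigma_1^2}-\frac{\mu_0}{\sigma_0^2},\qquad p_{-i}=e_i(\theta_1)-e_i(\theta_0)\quad(0\le i<m),$$

with $p_2=0$ when $d=1$.

Put $N(S)=\sum_{i=1-m}^d|p_i|S^i$. Multiplying $S$ by a factor of order one changes $N(S)$ by a factor of order one. Solving the formulas for $p_2,p_1,p_0$ in turn gives, for $S\ge1$,

$$|\sigma_1-\sigma_0|\le\frac{CN(S)}{S^2},\qquad|\tau_1-\tau_0|\le\frac{CN(S)}S,\qquad|h_1(1)-h_0(1)|\le CN(S). \tag{5.5}$$

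The last inequality requires $m\ge1$. For $m=0$ the claimed rate for $h(1)$ is 1, so no upper bound is needed.

### 5.2 Two stability lemmas

In both lemmas $y_0\ge1$, $0<w\le y_0$ and $I=[y_0,y_0+w]$.

**Lemma 5.1** *If $|D|\le\eta$ on $I$, then for $0\le j\le j_*$,*

$$N(y_0)\le C\{\eta\,(y_0/w)^j+y_0^{d-1-j}\}.$$

*For $j=0$ it suffices that $|D(y_0)|\le\eta$.*

**Proof.** Since $d-1-j\ge-m$, (5.4) gives

$$D(y_0x)=\sum_{i=d-j}^d(p_iy_0^i)\,x^i+\tilde\rho(x),$$

where $\tilde\rho$ and its first $j$ derivatives are $O(y_0^{d-1-j})$ on $[1,2]$. The terms of $N(y_0)$ with $i<d-j$ obey the same bound. For $j=0$, take $x=1$.

For $j\ge1$, take forward differences of orders $l=0,\dots,j$ at $x=1$, with step $s=cw/y_0$, and divide by $s^l$. The differences of $D(y_0\,\cdot)$ are $O(\eta s^{-j})$, and those of $\tilde\rho$ are $O(y_0^{d-1-j})$. This gives $j+1$ linear equations for the $j+1$ numbers $p_iy_0^i$. As $s\to0$ their matrix tends to $\big(i(i-1)\cdots(i-l+1)\big)_{l,i}$, which is row equivalent to an invertible Vandermonde matrix. For small $c$ the inverse is therefore bounded. □

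**Lemma 5.2** *Suppose that $N(y_0)\le K_0y_0^{-m}$, and that $|D|\le y_0^{-m}e^{-\lambda}$ on $I$ for some $\lambda>0$. Put $J=\max\{1,\lambda/\log(8ey_0/w)\}$. Then*

$$N(Jy_0)\le C(Jy_0)^{-m},$$

*where $C$ may depend on $K_0$.*

**Proof.** The function $\tilde N(S)=S^mN(S)$ is a polynomial with nonnegative coefficients, and $\tilde N(tS)\le t^{m+2}\tilde N(S)$ for $t\ge1$. By (5.4) and the equivalence of norms in finite dimension, there is a constant $C_1$ such that, for $S\ge2$,

$$|D|\le S^{-m}\text{ on }[S/2,S]\quad\Longrightarrow\quad\tilde N(S)\le C_1. \tag{5.6}$$

Fix $K>\max(C_1,4^{m+2}K_0)$. If $\tilde N(Jy_0)\le K$, we are done. Otherwise $\tilde N(S)=K$ for some $S$ with $4y_0<S<Jy_0$. It suffices to show that $Jy_0/S$ is bounded.

On the disc $\Omega=\{z:|z-S|<S\}$ consider the analytic function

$$\Phi(z)=S^{-1}z^{m+1}\big\{e^{p_2z^2+p_1z}A_1(z)-A_0(z)\big\}.$$

In $\Omega$ we have $|z|\le2S$, $|z|^2/\operatorname{Re}z\le2S$ and $|p_2z^2+p_1z|\le4KS^{-m}$. Since $a_i$ is a smooth function of $e_0,\dots,e_i$, we also have

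$$|a_i(\theta_1)-a_i(\theta_0)|\le C\sum_{0\le l\le i}|p_{-l}|\le CKS^{i-m},\qquad 0\le i<m.$$

Inserting (5.2) shows that $|\Phi|\le C_2$ on $\Omega$, with $C_2$ depending on $K$. For real $y$, (5.1) gives

$$\Phi(y)=S^{-1}y^{m+1}A_0(y)\,(e^{D(y)}-1). \tag{5.7}$$

After enlarging $C_2$, we thus have $|\Phi|\le C_2e^{-\lambda}$ on $I$.

Average the Green function of $\Omega$ over $I$:

$$\mathcal V(z)=\frac1w\int_I\log\Big|\frac{z+x-zx/S}{z-x}\Big|\,dx .$$

This function is continuous on $\bar\Omega$, harmonic in $\Omega\setminus I$ and zero on $\partial\Omega$. For $y\in I$,

$$\mathcal V(y)\le\frac1w\int_I\log\frac{4y_0}{|y-x|}\,dx\le\log\frac{8ey_0}w=\frac\lambda J .$$

For $y\in[S/2,S]$ the integrand is at least $\log\{y/(y-x)\}\ge x/y$, so $\mathcal V(y)\ge y_0/S$.

The function $\log(|\Phi|/C_2)+J\mathcal V$ is subharmonic in $\Omega\setminus I$, with upper limit at most zero at every boundary point. By the maximum principle,

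$$|\Phi(y)|\le C_2\exp(-Jy_0/S),\qquad S/2\le y\le S.$$

If $Jy_0/S$ exceeded a large enough constant, (5.7) would give $|D|\le S^{-m}$ on $[S/2,S]$. Then (5.6) would contradict $\tilde N(S)=K$. □

### 5.3 Upper bounds

Here $\theta_0$ is the true parameter and $\theta_1=\hat\theta$.

**Proof of the upper bound in Theorem 3.1.** Replacing $k$ by $\bar k$ does not change the order of the rates, so let $k\le\sqrt n$.

The variables $G_0(\xi_i)$ are jointly distributed as $\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. In this representation,

$$\mathcal C(\theta_0)\le\frac{\max_{i\le k}|\Gamma_i-i|}{\sqrt k\,\min(1,\inf_i\Gamma_i/i)}+\sqrt k\,\Big|\log\frac n{\Gamma_{n+1}}\Big| .$$

The right side is $O_P(1)$ by Kolmogorov's inequality and the strong law, and its law does not involve $\theta_0$. We may therefore work on the event $\mathcal C(\theta_0),\mathcal C(\theta_1)\le M$, and let constants depend on $M$.

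By (5.3), $\xi_i\asymp T$ for $\sqrt k\le i\le k$. Put $y_0=\xi_k$. We have $|D(y_0)|\le2M/\sqrt k$, so Lemma 5.1 with $j=0$ and (5.5) settle the case where $k$ is below any fixed constant.

Now let $k$ exceed a large constant, and let $k^{3/4}\le i\le k/2$. Monotonicity of $G_0$ and $G_1$ between consecutive order statistics gives

$$|D|\le C\sqrt k/i\quad\text{on }[\xi_k,\xi_i].$$

Also $\log\{G_0(\xi_k)/G_0(\xi_i)\}=\log(k/i)+O(k^{-1/4})$. By (5.3), this implies $\xi_i-\xi_k\asymp\log(k/i)/T$.

First take $i=\lfloor k/2\rfloor$. Lemma 5.1 gives

$$N(y_0)\le C\min_{0\le j\le j_*}\{L^j/\sqrt k+L^{(d-1-j)/2}\}. \tag{5.8}$$

If $k\le L^{4m+2}$, then $S_{n,k}\asymp y_0$ and the right side is $O(\varepsilon_{n,k})$.

If $k>L^{4m+2}$, then (5.8) gives $N(y_0)\le Cy_0^{-m}$. Now take $i=\lceil k^{3/4}\rceil$. We obtain $|D|\le Ck^{-1/4}\le y_0^{-m}e^{-\ell/8}$ on $[y_0,y_0+w]$, where $w=\min(y_0,\xi_i-\xi_k)\asymp\ell/T$. Lemma 5.2 applies with $J\asymp J_{n,k}$.

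In both cases $N(S_{n,k})\le C\varepsilon_{n,k}$, and (5.5) completes the proof. □

**Proof of the upper bounds in Theorems 3.2 and 3.3.** By (5.3) and (B), $\tilde G(2y_n)\ge n^{-1/7}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $|\log(\hat G_n/\tilde G)|\le n^{-1/4}$ on $[y_n,2y_n]$ with probability tending to one, uniformly over the model. Since $\psi(y_n)\asymp\psi(T)\le CL$, on this interval

$$|D|\le2by_n^{-m}e^{-\psi(y_n)}+3n^{-1/4}\le Cy_n^{-m}e^{-c\psi(T)} .$$

Lemma 5.1 with $y_0=w=y_n$ and $j=j_*$ gives $N(y_n)\le Cy_n^{-m}$. This suffices when $\psi(T)$ is below a fixed constant. Otherwise Lemma 5.2 applies with $\lambda\asymp\psi(T)$. Hence $N(S_n)\le CS_n^{-m}$, and (5.5) gives the upper bound in Theorem 3.2.

In Theorem 3.3, for large $y$,

$$G_0(\log(e^y+b))\le P(\tilde Y>e^y)\le G_0(\log(e^y-b)).$$

By (5.3), the logarithm of the middle term differs from $\log G_0(y)$ by at most $Cye^{-y}$. So the inequality in (B) holds for large $y$ with $\psi(y)=\max(1,y/2)$. The argument above uses it only for large $y$. □

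### 5.4 Construction of an alternative

From now on $h_0\equiv1$, and $\tau_0$ and (if unknown) $\sigma_0$ are the midpoints of their intervals. Put $x(y)=(y-\mu_0)/\sigma_0^2$. For $x=x(y)\ge0$,

$$g_0(y)=\phi_{\sigma_0}(y-\mu_0)\int_0^\infty e^{-u(1+x)-u^2/(2\sigma_0^2)}du\asymp\frac{e^{-\sigma_0^2x^2/2}}{1+x}. \tag{5.9}$$

Together with (5.3), this gives a constant $c_0>0$ such that, for all large $y_0$ and all $v\ge0$,

$$g_0(y_0+v)/G_0(y_0)\le Cy_0\exp\{-c_0(y_0v+v^2)\}. \tag{5.10}$$

**Lemma 5.3** *There are constants $\gamma,R_0,C>0$ with the following property. Let $R\ge R_0$ and $0\le s_0\le R$, let $J\ge1$ be an integer, and put $S=JR$. Then some $\theta_1\in\Theta$ satisfies*

$$\log h_1(1)=\gamma S^{-m},\qquad\mu_1-\mu_0=\gamma S^{-m-1},\qquad\sigma_1^2-\sigma_0^2=2(d-1)\gamma S^{-m-2}, \tag{5.11}$$

*and, for $x=x(y)\ge0$,*

$$\Big|\frac{g_1(y)}{g_0(y)}-1\Big|\le S^{-m}\Big(\frac{C(|x-s_0|+\sqrt J)}R\Big)^Je^{x^2/R^2}. \tag{5.12}$$

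*If $s_0=0$, then also*

$$\int|g_1-g_0|\le S^{-m}(C\sqrt J/R)^J. \tag{5.13}$$

**Proof.** *Step 1: a multiplier.* On the half-plane $\operatorname{Re}s\ge-R$, write $\zeta=s+R$ and define

$$B(s)=\frac s{s+2R}\Big(\frac{s-s_0}{s+s_0+2R}\Big)^J,\qquad W(s)=\Big(\frac\zeta{\zeta+S}\Big)^2,\qquad\kappa=(1-BW)^{m+4},$$

$$Q(s)=\gamma S^{-m}\sum_{i=0}^d(s/S)^i,\qquad\Lambda=e^{-Q\kappa}-1 .$$

We take $\gamma\le1$; the constants in this proof do not depend on $\gamma$.

Each linear fractional factor of $BW$ has modulus at most one. Adding the distances of these factors from 1 gives $|1-BW|\le\min(2,8S/|\zeta|)$. On the line $\zeta=it$,

$$|B'|\le\frac{6S}{t^2},\qquad|W|=\frac{t^2}{t^2+S^2},\qquad|W'|\le\frac{2S}{t^2+S^2},$$

so $|(BW)'|\le8S/(t^2+S^2)$ there. Consequently

$$|\Lambda(s)|\le\frac{C\gamma S^{-m}}{(1+|\zeta|/S)^{m+2}},\qquad|\Lambda'(-R+it)|\le\frac{C\gamma S^{-m-1}}{(1+|t|/S)^{m+2}}. \tag{5.14}$$

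*Step 2: the density.* Define the real function

$$\nu(u)=\frac1{2\pi}\int\Lambda(-R+it)\,e^{(-R+it)u}dt .$$

Moving the contour to the right shows that $\nu(u)=0$ for $u<0$. Thus $\Lambda(s)=\int_0^\infty e^{-su}\nu(u)\,du$ for $\operatorname{Re}s>-R$. By (5.14),

$$|\nu^{(l)}(u)|\le C\gamma S^{l+1-m}e^{-Ru},\qquad0\le l\le m. \tag{5.15}$$

Plancherel's identity and (5.14) give $\int(1+S^2u^2)e^{2Ru}\nu(u)^2du\le C\gamma^2S^{1-2m}$. By the Cauchy–Schwarz inequality,

$$\int e^{Ru}|\nu(u)|\,du\le C\gamma S^{-m}. \tag{5.16}$$

Put

$$h_1(t)=e^{Q(0)}\Big\{1+\int_0^{\log(1/t)}e^u\nu(u)\,du\Big\}.$$

By (5.16), $h_1$ is continuous on $[0,1]$ and $|h_1-1|\le C\gamma$. For $1\le l\le m$ and $t=e^{-u}$, the derivative $h_1^{(l)}(t)$ is $e^{Q(0)+(l+1)u}$ times a fixed linear combination of $\nu(u),\dots,\nu^{(l-1)}(u)$. Hence (5.15) gives $|h_1^{(l)}(t)|\le C\gamma t^{R-l-1}$. If $R_0\ge m+2$, it follows that $h_1\in C^m[0,1]$ with all these derivatives bounded by $C\gamma$.

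By Fubini's theorem, for $\operatorname{Re}s>-1$,

$$\int_0^1t^sh_1(t)\,dt=\frac{\exp\{Q(0)-Q(s)\kappa(s)\}}{1+s}. \tag{5.17}$$

Since $\kappa(0)=1$, the function $h_1$ integrates to one. Define $\mu_1,\sigma_1$ by (5.11). By (A3), $\theta_1\in\Theta$ for small $\gamma$.

*Step 3: closeness.* Let $\mathcal M_i(s)=\int e^{sy}g_i(y)\,dy$. By (5.17),

$$\mathcal M_0(s)=\frac{e^{\mu_0s+\sigma_0^2s^2/2}}{1+s},\qquad\mathcal M_1=\mathcal M_0\,e^{Q(1-\kappa)} .$$

We have $|1-\kappa|\le2^{m+4}|B|$, $|B(s)|\le\min\{1,(|s-s_0|/R)^J\}$ and $|Q(s)|\le2\gamma S^{-m}(1+|s|^2/R^2)$. For small $\gamma$, therefore,

$$|\mathcal M_1(s)/\mathcal M_0(s)-1|\le CS^{-m}(|s-s_0|/R)^Je^{|s|^2/R^2}.$$

Take $R_0\ge2/\sigma_0$ and invert the transform along $\operatorname{Re}s=x$, for any $x\ge-1/2$. Since $\int(a+|t|)^Je^{-\sigma_0^2t^2/4}dt\le C^J(a+\sqrt J)^J$ for $a\ge0$, we obtain

$$|g_1(y)-g_0(y)|\le S^{-m}\Big(\frac{C(|x-s_0|+\sqrt J)}R\Big)^J\,\frac{\exp\{\sigma_0^2x^2/2-x(y-\mu_0)+x^2/R^2\}}{1+x}.$$

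Taking $x=x(y)$ and using (5.9) proves (5.12). Taking $x=\pm1/2$, with the sign of $y-\mu_0$, and integrating proves (5.13). □

### 5.5 Lower bounds

Suppose that two elements of the model give laws of the data within total variation distance $1/2$. Then, under one of them, any estimator errs by at least half the separation with probability at least $1/4$. We construct such pairs. Below, $K$ is a large constant, and no other constant depends on it.

**Proof of the lower bound in Theorem 3.1.**

*Case 1: $k>\sqrt n$.* Apply Lemma 5.3 with $s_0=0$, $J=\lceil L\rceil$ and $R=KT$. For large $K$, (5.13) gives $\int|g_1-g_0|\le1/n$. The full samples are then within distance $1/2$. Since $JR\asymp S_{n,k}$, (5.11) gives the required separations.

*Reduction for $k\le\sqrt n$.* Define $y_0$ by $G_0(y_0)=8k/n$, so that $y_0\asymp T$. Put

$$\Delta=k\int_{y_0}^\infty\Big(\frac{g_1(y)}{g_0(y)}-1\Big)^2\frac{g_0(y)}{G_0(y_0)}\,dy .$$

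We claim that $\Delta\le1/100$ suffices.

Consider the censored variable $\max(\log Y,y_0)$. The density part of the $\chi^2$ divergence between its two laws is $8\Delta/n$. By Cauchy–Schwarz and $G_0(y_0)\le1/2$, the atom contributes at most as much. By Pinsker's inequality, the two censored samples can therefore be coupled to agree except with probability $\sqrt{8\Delta}<0.29$.

Under $\theta_0$, Chebyshev's inequality shows that fewer than $k$ log-outputs exceed $y_0$ with probability at most $8/49$. Outside these two events the $k$ largest observations agree. The claim follows.

*Case 2: $k_*\le k\le\sqrt n$.* Apply Lemma 5.3 with $s_0=x(y_0)$, $J=J_{n,k}$ and $R=KT$, where $K$ is large enough that $s_0\le R$. For $y=y_0+v$ with $v\ge0$, we have $x-s_0=v/\sigma_0^2$ and $e^{2x^2/R^2}\le Ce^{c_0v^2/2}$. Also

$$\sup_{v\ge0}\,(v+\sqrt J)^{2J}e^{-c_0v^2/2}\le(CJ)^J .$$

Hence (5.10) and (5.12) give $\Delta\le k\{CJ/(K^2L)\}^J$. The definition of $J_{n,k}$ implies $J\le2\ell$ and $\{\ell/(eL)\}^J\le e^{-\ell}\le1/k$. Thus

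$$\Delta\le(2eC/K^2)^J\le1/100$$

for large $K$. Again (5.11) gives the separations.

*Case 3: $k<k_*$.* Let $j\ge0$ be the largest integer with $L^j/\sqrt k\le L^{(d-1-j)/2}$. Then $j<j_*$ and

$$\varepsilon:=\varepsilon_{n,k}=\min\{L^{(d-1-j)/2},\ L^{j+1}/\sqrt k\}.$$

For a new small constant $\gamma>0$, put

$$\Pi(y)=\gamma\varepsilon\Big(\frac y{y_0}\Big)^{d-1-j}\Big(\frac y{y_0}-1\Big)^{j+1}=\sum_{i=d-1-j}^d\pi_iy^i .$$

The displayed coefficients satisfy $|\pi_i|\asymp\gamma\varepsilon T^{-i}\le\gamma$. Set all other $\pi_i$ equal to zero.

Let $m'=3m+3$. We choose $\theta_1$ so that (5.4), with $m'$ in place of $m$, has $p_i=\pi_i$ for all $1-m'\le i\le d$. By Section 5.1 these equations are triangular. They determine $\sigma_1$, then $\mu_1$, and then $h_1(1),\dots,h_1^{(m'-1)}(1)$. The solutions are smooth functions of $(\pi_i)$ near zero, and at zero they take the values belonging to $\theta_0$.

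Let $h_1$ be the resulting Taylor polynomial at 1, plus the multiple of $(1-t)^{m'}$ that makes its integral one. Then $h_1-1$ and its derivatives are $O(\gamma)$. For small $\gamma$ we have $\theta_1\in\Theta$, and (5.4) applies with $m'$. Since $\sqrt k\le T^{3m+2}$,

$$D=\Pi+\rho,\qquad|\rho|+|\rho'|\le Cy_0^{-m'}\le C/(T\sqrt k)\quad\text{on }[y_0,\infty).$$

Differentiating $G_1=e^DG_0$ gives $g_1/g_0=e^D(1-D'G_0/g_0)$. By (5.3),

$$|g_1/g_0-1|\le Ce^{|D|}(|D|+|D'|/y_0)\quad\text{on }[y_0,\infty).$$

Write $y=y_0+v$, so that $y/y_0-1=(y_0v)/y_0^2$. Since $\varepsilon\le L^{j+1}/\sqrt k$,

$$|\Pi|+|\Pi'|/y_0\le C\gamma\varepsilon\,y_0^{-2j-2}(1+y_0v)^{j+2}\le C\gamma k^{-1/2}(1+y_0v)^{j+2}.$$

Since $\varepsilon\le T$, we also have $|\Pi|\le\varepsilon(y/y_0)(v/y_0)\le C(v+v^2/y_0)$. Hence $2|D|\le1+c_0(y_0v+v^2)/2$ for large $n$. Now (5.10) yields $\Delta\le C(\gamma^2+1/L)$, which is at most $1/100$ for small $\gamma$ and large $n$.

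It remains to check the separations. If $d=2$, then $|\sigma_1-\sigma_0|\asymp|\pi_2|\asymp\varepsilon/L$. In both cases $\mu_1-\mu_0=\sigma_1^2\pi_1+O(|\pi_2|)$ has exact order $\varepsilon/T$. If $j\ge d-1$, then $\log h_1(1)=\pi_0+O(|\pi_1|+|\pi_2|)$ has exact order $\varepsilon$. As $S_{n,k}\asymp T$, these are the required orders.

The only case left is that of $h(1)$ when $d=2$ and $j=0$, that is, when $k<L^2$. The claimed rate is then 1. This lower bound has already been proved for $\lceil L^2\rceil$ observations, in Case 2 if $m=0$ and in Case 3 otherwise. It therefore holds for fewer observations. □

**Proof of the lower bound in Theorem 3.2.** Define $y_1\asymp T$ by $G_0(y_1)=n^{-2}$. Apply Lemma 5.3 with $s_0=0$, $J=\lceil\psi(T)\rceil\le CL$ and $R=KT$. For a suitable constant $C_3$, the number $\omega=T^{-m}(C_3/K)^J$ satisfies

$$|g_1/g_0-1|\le\omega\ \text{ on }[\mu_0,y_1+1],\qquad|G_1/G_0-1|\le\omega\ \text{ on }(-\infty,y_1+1]. \tag{5.18}$$

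The first bound is (5.12). For the second, (5.10) and (5.12) give $\int_{y_1+1}^\infty|g_1-g_0|\le\omega\,G_0(y_1+1)$, by the calculation of Case 2. Adding the integral of the first bound covers $y\ge\mu_0$. For $y<\mu_0$, use (5.13) and $G_0(y)\ge G_0(\mu_0)$.

Take $K$ large enough that $\omega\le1/2$. Let $\alpha(y)$ equal 0 for $y\le y_1$, equal 1 for $y\ge y_1+1$, and be linear in between. Put

$$\tilde G=(1-\alpha)G_0+\alpha G_1 .$$

On $(y_1,y_1+1)$ we have $\tilde G'\le-(1-\omega)g_0+\omega G_0<0$ by (5.3). So $\tilde G$ is a survival function.

The function $|\log(\tilde G/G_1)|$ is at most $2\omega$ up to $y_1+1$, and vanishes beyond. For $1\le y\le y_1+1$, the tolerance in (B) is at least $cT^{-m}e^{-CJ}$, which exceeds $2\omega$ for large $K$. Thus $(\theta_0,G_0)$ and $(\theta_1,\tilde G)$ both belong to the model. Their one-observation laws differ by at most $n^{-2}$ in total variation. Since $JR\asymp S_n$, (5.11) completes the proof. □

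**Proof of the lower bound in Theorem 3.3.** Use the preceding construction with $\psi(y)=y$. Then $JR\asymp L$, and $\omega e^{y_1}\to0$ for large $K$. Couple outputs $Y^{(0)}$ and $Y^{(1)}$, distributed according to $\theta_0$ and $\theta_1$, by

$$G_0(\log Y^{(0)})=G_1(\log Y^{(1)}).$$

The ratio $g_0/G_0$ is bounded away from zero on $[\log(b/3)-1,\infty)$. So (5.18) gives

$$G_1(y+C\omega)\le G_0(y)\le G_1(y-C\omega),\qquad\log(b/3)\le y\le y_1 .$$

When $\log Y^{(0)}$ lies in this range, it follows that $|Y^{(0)}-Y^{(1)}|\le C\omega e^{y_1}\le b$. When $Y^{(0)}<b/3$, monotonicity of the coupling places both outputs in $[0,b]$.

Under $\theta_0$, record $Y^{(0)}$ without error. Under $\theta_1$, record $Y^{(0)}$ if $\log Y^{(0)}\le y_1$, and $Y^{(1)}$ otherwise. Both rules have error at most $b$, and the recorded values differ with probability at most $n^{-2}$. The separations (5.11) give the result. □

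## References

[1] Aarts, L.P., Groeneboom, P. and Jongbloed, G. (2007). Estimating the upper support point in deconvolution. *Scandinavian Journal of Statistics*, **34**, 552–568.

[2] Brunel, V.-E., Klusowski, J.M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*, **27**, 772–793. arXiv:1804.09879.

[3] Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

[4] Delaigle, A. and Gijbels, I. (2006). Data-driven boundary estimation in deconvolution problems. *Computational Statistics and Data Analysis*, **50**, 1965–1994.

[5] Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, **115**, 425–441.

[6] Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, **68**, 39–49.

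[7] Hall, P. (1982). On estimating the endpoint of a distribution. *Annals of Statistics*, **10**, 556–568.

[8] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, **12**, 1079–1084.

[9] Kneip, A., Simar, L. and Van Keilegom, I. (2012). Boundary estimation in the presence of measurement error with unknown variance. ISBA Discussion Paper 2012/02, Université catholique de Louvain. A later version appeared in *Journal of Econometrics*, **184** (2015), 379–393.

[10] Leng, X., Peng, L., Wang, X. and Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. *Extremes*, **22**, 71–96.

[11] Meister, A. (2006). Support estimation via moment estimation in presence of noise. *Statistics*, **40**, 259–275.

[12] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

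[13] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
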